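# The Sample Size Needed to Detect a Nonlinear Association with a Brownian Trait on a Phylogenetic Tree

Claude

*Autonomous unpublished manuscript*

## Summary

Phylogenetic association tests are meant to find nonlinear relationships between a microbial community and an outcome, but little is known about how many samples this requires. We study the question when a trait evolves by Brownian motion on the tree, its community average explains at most half of a unit-variance liability, and the liability affects the conditional rank of the outcome through a bounded link. Power is averaged over the trait, and the null law of the outcome given covariates is known. For every tree and every distribution of the compositions, we determine the optimal sample size up to a power of a logarithm. It is governed by two quantities, a moment of the phylogenetic similarity between two subjects and the largest signal per dimension in a subspace. A sum type test and a scan type test together attain it. For links of Hermite order one or two, which include monotone and symmetric U-shaped links, the sum type test alone suffices. Without covariates, the outcome law need not be known if the similarities satisfy a nondegeneracy condition. The lower bound rests on a new transportation inequality for couplings of Gaussian vectors.

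*Some key words:* Compositional data; Conditional randomization; Detection boundary; Phylogenetic tree; Rank test; Single-index model.

## 1. Introduction

Related microbes tend to share traits, and a host may respond to the average of a trait over its microbial community. The response need not be monotone, since both too little and too much of a metabolic activity can be harmful. An association test should therefore use the phylogeny, allow nonlinear effects and adjust for covariates.

Existing tests summarize the tree through a distance (Zhao et al., 2015) or scan over its nodes (Tang et al., 2018). Common distance-based statistics mainly respond to linear association in high dimensions (Zhu et al., 2020). Wang et al. (2024) addressed this problem by computing a conditional rank correlation for each lineage and taking a weighted sum or a maximum. They gave sufficient conditions for consistency in terms of these lineage-wise correlations. Their work leaves open what the best possible test can detect, and whether two types of aggregation are enough.

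Two bodies of theory bear on this question. For a Gaussian random effect and an arbitrary design, the variance component score test is locally most powerful on average (Goeman et al., 2006). This concerns the linear part of the association, which vanishes for a symmetric U-shaped link. Detection and estimation limits for nonlinear single-index models are known for independent or Gaussian covariates (Barbier et al., 2019; Damian et al., 2024; Braun et al., 2025) and for rotation-invariant designs (Maillard et al., 2020; Joshi et al., 2025). Microbial compositions are sparse, skewed and dependent. Section 5 shows that such features can change the required sample size by a power of the number of taxa, even when the covariance is held fixed.

This paper treats nonlinear links with no distributional assumption on the compositions. We work in the Brownian trait model of Section 2, with a bounded link of order $k$ and a known null law for the outcome. Let $W$ be the vector of scaled lineage abundances of a subject, with $|W|^2\le 1/2$, and let $W'$ be an independent copy. We show that the optimal sample size is $1/\rho_k$ up to a factor of order $\log^k(2/\rho_k)$, where

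$$
\rho_k=\max\Big\{\big(\mathbb E\langle W,W'\rangle^{2k}\big)^{1/2},\ \max_{\Pi}\frac{\mathbb E|\Pi W|^{2k}}{\operatorname{rank}\Pi}\Big\}
$$

and $\Pi$ ranges over nonzero orthogonal projections. Thus a sum and a scan are enough in this model, provided that the sum runs over $k$-tuples of lineages and the scan runs over traits in a subspace. For $k\le2$ the scan is unnecessary, and the test is a quadratic form in rank scores.

The main contribution is the lower bound. The usual second moment method can fail here because it is dominated by atypical traits. We reweight the trait distribution by matrix scaling, and control the resulting coupling along a chain of subspaces built from the law of $W$. To our knowledge, no characterization for arbitrary designs was previously available for links of order two or more. All proofs are in the Appendix.

## 2. Model and Phylogenetic Signal

### 2.1. *Model and Notation*

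Let $T=(V,E)$ be a finite rooted tree with branch lengths $L_e$. For a composition $\boldsymbol P=\{p_v\}$, let $P_e$ be the total abundance below edge $e$. We observe $(\boldsymbol P_i,Y_i,\boldsymbol X_i)$ for $i=1,\dots,n$, and test

$$
H_0:\boldsymbol P\perp Y\mid\boldsymbol X. \tag{1}
$$

The pairs $(\boldsymbol P_i,\boldsymbol X_i)$ are independent with an arbitrary common law. Here $\boldsymbol P$ is the observed composition; we do not model sequencing error separately.

As in the conditional randomization framework (Candès et al., 2018), the null law $Q_{\boldsymbol X}$ of $Y$ given $\boldsymbol X$ is known. The conditional rank $U$ is the probability integral transform of $Y$ under $Q_{\boldsymbol X}$, randomized at atoms. Under $H_0$ it is uniform on $[0,1]$ and independent of $(\boldsymbol P,\boldsymbol X)$.

Under the alternative, an unobserved trait evolves by Brownian motion (Felsenstein, 1985). Its value $\theta_v$ at node $v$ is the sum of $L_e^{1/2}\xi_e$ over the edges above $v$, where $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb R^E$. Given a reference composition $\bar{\boldsymbol P}(\boldsymbol X)$ and a scale $\sigma$, the centred community trait is

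$$
\sigma\sum_v\theta_v\{p_v-\bar p_v(\boldsymbol X)\}=\langle\xi,W\rangle,\qquad W_e=\sigma L_e^{1/2}\{P_e-\bar P_e(\boldsymbol X)\}.
$$

For a constant scale and reference, $|W-W'|$ is proportional to the $L_2$ version of the weighted UniFrac distance (Evans & Matsen, 2012). Our results use only that $W$ is a known function of $(\boldsymbol P,\boldsymbol X)$, is not almost surely zero, and satisfies

$$
|W|^2\le 1/2. \tag{2}
$$

In particular, $\sigma$ may depend on the subject, so as to standardize or truncate $W$.

The trait is drawn once, independently of the compositions and covariates. Given the trait, subjects are independent. A subject has liability

$$
Z=\langle\xi,W\rangle+(1-|W|^2)^{1/2}\varepsilon, \tag{3}
$$

where $\varepsilon$ is independent and standard normal. Given $(Z,\boldsymbol P,\boldsymbol X,\xi)$, the rank $U$ has density $\ell(Z,\cdot)$. The *link* $\ell$ is measurable and satisfies

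$$
0\le\ell\le B,\qquad \int_0^1\ell(z,u)\,du=1,\qquad \mathbb E\,\ell(\varepsilon,u)=1. \tag{4}
$$

The residual variance in (3) is constant when $|W|$ is constant. In general it is chosen so that, on average over the trait, a subject's distance from the reference has no effect on the outcome.

Let $\mathrm{He}_j$ be the monic Hermite polynomials. The *order* $k$ of the link is the smallest $j\ge1$ for which

$$
\zeta_j(u)=\mathbb E\{\mathrm{He}_j(\varepsilon)\ell(\varepsilon,u)\}
$$

is not almost everywhere zero. This is the generative exponent of Damian et al. (2024), and it is finite unless $\ell=1$ almost everywhere, a case we exclude. The order is one if $U$ is stochastically monotone in $Z$. It is two if the link is even and $U$ is stochastically monotone in $|Z|$. Oscillating links can have any order.

We write $\mathbb P_0$ for the null law of the sample, and $\mathbb P_1$ for its law under the alternative, averaged over $\xi$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$.

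### 2.2. *Two Measures of Signal*

Let $K=\langle W,W'\rangle$ be the similarity of two independent subjects, and define

$$
a_k=(\mathbb EK^{2k})^{1/2},\qquad s_k=\max_{\Pi\ne0}\frac{\mathbb E|\Pi W|^{2k}}{\operatorname{rank}\Pi},\qquad \rho_k=\max(a_k,s_k).
$$

The first quantity measures the dependence between the outcomes of two subjects. The second measures the signal gained per dimension of the trait that is searched.

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. Let $n^*$ be the smallest sample size at which some level $\alpha$ test of (1) has power at least $1-\delta$ under $\mathbb P_1$. The test may use every feature of the model except $\xi$.

**Theorem 1.** *Assume (2)–(4), with a link of order $k$. There are constants $c,C>0$, depending only on the link, $\alpha$ and $\delta$, such that for every tree and every law of $(\boldsymbol P,\boldsymbol X)$,*

$$
\frac{c}{\rho_k\log^k(2/\rho_k)}\le n^*\le\frac C{\rho_k}.
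$$

*If $k\le2$, then $\rho_k=a_k$. If $k=1$, the logarithm can be omitted.*

Section 3 gives the upper bound and Section 4 the lower bound. We do not know whether a logarithmic factor is necessary for $k\ge2$.

## 3. Phylogenetic Tests with Rank Scores

### 3.1. *Sum Type and Scan Type Tests*

We treat two settings together. In both, $g$ is a score with values in $[0,1]$, and $f$ denotes a scalar or tensor-valued function of $W$.

*Setting A: $Q_{\boldsymbol X}$ is known.* Put $n'=n$ and

$$
R_i=g(U_i)-\int_0^1g,\qquad \partial_if=f(W_i).
$$

*Setting B: there are no covariates, and the law of $Y$ is unknown.* Put $n'=\lfloor n/2\rfloor$ and

$$
R_i=g(Y_{2i-1})-g(Y_{2i}),\qquad \partial_if=\{f(W_{2i-1})-f(W_{2i})\}/2.
$$

Under $H_0$, conditionally on all the $W_i$, the variables $R_1,\dots,R_{n'}$ are independent, centred and bounded by one in either setting.

Let $\phi(z)$ be the conditional mean of the score given $Z=z$, centred so that $\mathbb E\phi(\varepsilon)=0$. Put $c_j=\mathbb E\{\mathrm{He}_j(\varepsilon)\phi(\varepsilon)\}$. Then $|\phi|\le1$ and $c_j=0$ for $j<k$. We choose $g$ with $c_k\ne0$. An indicator with a rational threshold will do, because $t\mapsto\int_0^t\zeta_k$ is continuous and not identically zero.

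With $T_i=\partial_i(w^{\otimes k})$, the sum type test rejects when

$$
\Psi_{\rm sum}=\sum_{i\ne j}R_iR_j\langle T_i,T_j\rangle>\Big(\frac2\alpha\sum_{i\ne j}\langle T_i,T_j\rangle^2\Big)^{1/2}.
$$

Chebyshev's inequality, applied conditionally on the $W_i$, shows that it has level $\alpha$. In Setting A, $\langle T_i,T_j\rangle=\langle W_i,W_j\rangle^k$, so the test takes $O(n^2)$ operations once the similarities are available. The statistic is a polynomial kernel statistic of a familiar kind (Gretton et al., 2005; Chen & Qin, 2010).

For the scan, define

$$
h_v(w)=\mathbb E\,\phi\{\langle v,w\rangle+(1-|w|^2)^{1/2}\varepsilon\},
$$

and let $\Pi$ attain $s_k$. For a constant $0<t\le1/2$, the scan type test rejects when

$$
\Psi_{\rm scan}=\int\prod_{i=1}^{n'}\{1+tR_i\,\partial_ih_v(\Pi\,\cdot)\}\,d\gamma(v)\ge1/\alpha.
$$

This is a soft maximum over traits in the range of $\Pi$. It is nonnegative with null mean one, as in tests by betting (Shaer et al., 2023), so the test has level $\alpha$.

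### 3.2. *Power Analysis*

In Setting B we assume that, for some $\eta>0$,

$$
\mathbb EK^k\le(1-\eta)(\mathbb EK^{2k})^{1/2}. \tag{5}
$$

This says that $K^k$ is not nearly constant. Some such condition is needed: if $W=\pm w_0$ and the link is even, then $Y$ is independent of $\boldsymbol P$ for every trait.

**Theorem 2.** *Assume (2)–(4), with a link of order $k$ and $c_k\neq0$. In Setting B assume also (5). There are $t$ and $C$, depending only on $k,c_k,\alpha,\delta$ and, in Setting B, on $\eta$, such that:*

*(i) if $n\ge C/a_k$, the sum type test rejects with $\mathbb P_1$-probability at least $1-\delta$;*

*(ii) if $n\ge C/\rho_k$, at least one of the two tests rejects with $\mathbb P_1$-probability at least $1-\delta$.*

Running both tests at level $\alpha/2$ gives the upper bound in Theorem 1.

Under the alternative, the law of $Y$ given $\boldsymbol X$ equals $Q_{\boldsymbol X}$ only on average over the trait, and a test in Setting A may exploit the discrepancy. Setting B shows that, without covariates and under (5), the same order of sample size is attained by a test that is valid for every outcome law.

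### 3.3. *Practical Considerations*

The sum type test needs neither the law of the compositions nor the value of a constant scale $\sigma$. It can also be used when the link is unknown. Assign positive levels, summing to $\alpha$, to the countably many pairs of an order and a rational threshold. For each fixed link, and fixed outcome law in Setting B, this changes only the constant in Theorem 2(i).

The scan uses $\phi$ and $\Pi$ for its power, though not for its validity. We do not claim that it can be computed efficiently.

## 4. Limits of Phylogenetic Association Testing

### 4.1. *Lower Bound for All Tests*

**Theorem 3.** *Assume (2)–(4), with a link of order $k$. There are $c,C>0$, depending only on $B$ and $k$, such that*

$$
n\rho_k\log^k(2/\rho_k)\le c\quad\Longrightarrow\quad \mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C(n\rho_k)^{1/2}.
$$

*For $k=1$ the logarithm can be omitted.*

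The power of a test exceeds its size by at most the total variation distance. The bound therefore applies in both settings, and in particular to tests calibrated by permutation or conditional randomization.

To describe the proof, let $L_\xi$ be the likelihood ratio of one subject given the trait, and define the overlap

$$
F(\xi,\xi')=\mathbb E_0\{(L_\xi-1)(L_{\xi'}-1)\}.
$$

The second moment method (Ingster & Suslina, 2003; Addario-Berry et al., 2010) bounds $\mathbb E e^{nF}$ for independent traits. This can be large because both traits take an unusually large value in a single direction. Such events are commonly removed by a conditioning argument tailored to the model (Perry et al., 2020). We instead reduce the problem to couplings in which each trait remains exactly Gaussian. Liu (2023) used information-constrained transport in the related setting of spiked tensors. The inequality we need is the following.

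**Theorem 4.** *Under the assumptions of Theorem 3, let $\nu$ be any law of $(\xi,\xi')$ with both marginals equal to $\gamma$, and let $m=\mathrm{KL}(\nu\,\|\,\gamma\otimes\gamma)$. Then*

$$
\mathbb E_\nu F\le C\rho_k\{1+m\log^k(2/\rho_k)\},
$$

*where $C$ depends only on $B$ and $k$. For $k=1$ the logarithm can be omitted.*

### 4.2. *Lower Bound for U-statistics*

For $k\ge3$, $s_k$ can be much larger than $a_k$. The next result shows that the mean of a statistic of bounded order cannot register this extra signal. It follows the low-degree likelihood ratio method (Kunisky et al., 2019).

**Proposition 1.** *Assume (2)–(4), with a link of order $k$. Let $\Psi$ be a sum of $\mathbb P_0$-square-integrable functions, each depending on at most $D$ subjects. There are $c,C>0$, depending only on $B$ and $k$, such that if $D^{k-1}na_k\le c$, then*

$$
|\mathbb E_1\Psi-\mathbb E_0\Psi|\le CD^{k-1}na_k\,(\operatorname{var}_0\Psi)^{1/2}.
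$$

The unconditional weighted sums of rank correlations in Wang et al. (2024) have $D\le6$, whatever the weights. In terms of the standardized mean, no statistic of bounded order improves on $\Psi_{\rm sum}$ by more than a constant factor in sample size.

## 5. Examples

### 5.1. *When Shared Ancestry Reduces the Sample Size*

For regular designs, the two measures can be read from the principal coordinate eigenvalues.

**Proposition 2.** *Suppose that $\mathbb E\langle v,W\rangle^{2k}\le\kappa(\mathbb E\langle v,W\rangle^2)^k$ for all $v$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E(WW^{\mathsf T})$. Up to constants depending only on $\kappa$,*

$$
a_k\asymp\Big(\sum_j\lambda_j^2\Big)^{k/2},\qquad s_k\asymp\max_d\frac{(\lambda_1+\dots+\lambda_d)^k}{d}.
$$

Consider a balanced binary tree with $p=2^D$ leaves, whose edges at depth $j$ have length $2^{\tau j}$, where $0<\tau<1$. A smaller $\tau$ means that more of the trait variation is ancient. Take

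$$
\boldsymbol P=p^{-1}\Big(\mathbf 1+\frac13\sum_b\pm\psi_b\Big),
$$

where the $\psi_b$ are the orthonormal Haar contrasts and the signs are independent and fair. This is a composition because $\sum_{j\ge1}2^{-j/2}<3$. With the uniform reference, Khintchine's inequality gives the moment condition.

The contrasts are eigenvectors of the trait covariance. At level $l$, the eigenvalue is $\sum_{j=l}^D2^{\tau j}2^{D-j}$, with multiplicity $2^{l-1}$. Hence $|W|^2$ is a constant $r$, which we hold fixed, and $\lambda_j\asymp rp^{-\tau}j^{\tau-1}$ for $j<p$. Theorem 1 and Proposition 2 give

$$
n^*=p^{\min(k\tau,\,k/2,\,1)+o(1)},\qquad 1/a_k=p^{k\min(\tau,\,1/2)+o(1)}.
$$

On a star tree with equal branches, the same compositions give $n^*=p^{\min(k/2,1)+o(1)}$. Shared ancestry therefore lowers the exponent exactly when

$$
\tau<1/\max(k,2).
$$

The scan improves on the exponent of $1/a_k$ exactly when $k\ge3$ and $\tau>1/k$.

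### 5.2. *Sparse Communities and Lineage-wise Correlations*

Take a star tree with $p$ equal branches and the uniform reference. Each subject carries $N$ taxa, chosen uniformly at random, in equal proportions. Scale so that $|W|^2=r$, and let the link be even and of order two. The eigenvalues are the same for all $N<p$, and

$$
K=r\,\frac{H-N^2/p}{N(1-N/p)},
$$

where $H$ is the hypergeometric number of taxa shared by two subjects.

If $N^2\le p/2$, then $\mathbb E(H-\mathbb EH)^4\asymp N^2/p$, so $1/\rho_2\asymp Np^{1/2}/r^2$. If $N=p/2$, the fourth central moment has order $p^2$, so $1/\rho_2\asymp p/r^2$. Sparsity can thus reduce the required sample size from about $p$ to about $p^{1/2}$ without changing the covariance.

When $N=p/2$, the pairs $(W,U)$ and $(-W,U)$ have the same law for every trait. Each $P_e$ takes two values, which this symmetry exchanges, so $P_e$ is independent of $U$. In the absence of covariates, every lineage-wise rank correlation is then exactly zero. The sum type test nevertheless detects the association with $O(p/r^2)$ subjects.

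## Appendix

Throughout, we abbreviate $a=a_k$, $s=s_k$ and $\rho=\rho_k\le1/2$. The symbol $\mathbb E_W$ denotes integration over a fresh copy of $W$, with all other variables fixed. Constants never depend on the tree or on the law of $W$.

### A.1. *Preliminary Lemmas*

We use four standard facts about a standard Gaussian vector. Here $\Phi$ is a smooth function with values in a Euclidean space, and $\Phi_j$ is its Hermite component of degree $j$.

(G1) For $R\ge1$,

$$
\mathbb E|\Phi|^2\le\sum_{j=0}^{R-1}|\mathbb E\nabla^j\Phi|^2+\mathbb E|\nabla^R\Phi|^2.
$$

This follows from $|\mathbb E\nabla^j\Phi|^2=j!\,\|\Phi_j\|_2^2$ and $\mathbb E|\nabla^R\Phi|^2\ge\sum_{j\ge R}\|\Phi_j\|_2^2$.

(G2) For $d\ge2$, $\|\Phi-\mathbb E\Phi\|_d\le(\pi/2)d^{1/2}\|\nabla\Phi\|_d$ (Pisier, 1986).

(G3) $\|\Phi\|_3^2\le\sum_j2^j\|\Phi_j\|_2^2$ (Nelson, 1973).

(G4) Any law $\mu$ can be coupled with $\gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu\,\|\,\gamma)$ (Talagrand, 1996).

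For a bounded function $G$ on $\mathbb R$ or $\mathbb R^2$, and $0\le q\le1/2$, put

$$
G_q(x)=\mathbb E\,G\{x+(1-q)^{1/2}\varepsilon\},
$$

with $\varepsilon$ standard Gaussian of the same dimension. For $q'\le q$,

$$
\mathbb E\,G_q\{x+(q-q')^{1/2}\varepsilon\}=G_{q'}(x). \tag{A1}
$$

**Lemma A1.** *For every $j$, $|\nabla^jG_q|\le C_j\|G\|_\infty$. If all Hermite coefficients of $G$ of total degree less than $R$ vanish, then $\nabla^jG_0(0)=0$ for $j<R$, and*

$$
|\nabla^jG_q(x)|\le C_R\|G\|_\infty(|x|+q^{1/2})^{R-j}\qquad(0\le j\le R).
$$

*Proof.* Differentiate the Gaussian density, whose variance is at least $1/2$. This gives the uniform bounds, and identifies $\nabla^jG_0(0)$ with the Hermite coefficients of degree $j$. For $j<R$, (A1) then gives

$$
\nabla^jG_q(x)=\mathbb E\{\nabla^jG_q(x)-\nabla^jG_q(q^{1/2}\varepsilon)\}.
$$

The claim follows from the mean value theorem by downward induction from $j=R$. ∎

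**Lemma A2.** *For $1\le j\le2k$, orthogonal projections $\Gamma_1,\dots,\Gamma_j$ and a scalar function $f$,*

$$
|\mathbb E_W\{f(W)\,\Gamma_1W\otimes\dots\otimes\Gamma_jW\}|^2\le\mathbb E\{|f(W)f(W')|\,|K|^j\}\le\|f\|_{2k/(2k-j)}^2\,a^{j/k}.
$$

*Proof.* Removing the projections can only increase the norm, whose square then equals $\mathbb E\{f(W)f(W')K^j\}$. The second inequality is Hölder's. ∎

The next lemma allows us to obtain power close to one over the random trait. Its proof uses a rotation device, as in Kane (2011).

**Lemma A3.** *For $A<\infty$ and $\delta>0$ there is $t_0>0$ with the following property, in every dimension. If $\Phi\ne0$ is continuous and $\sum_j2^j\|\Phi_j\|_2^2\le A\|\Phi\|_2^2$, then $\mathbb P(|\Phi|\le t_0\|\Phi\|_2)\le\delta$.*

*Proof.* Normalize so that $\|\Phi\|_2=1$. By Hölder's inequality and (G3),

$$
3/4\le\mathbb E\{|\Phi|^2\,\mathbf I(|\Phi|>1/2)\}\le A\,\mathbb P(|\Phi|>1/2)^{1/3}.
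$$

For independent Gaussian $\xi,\xi'$, put $\varphi(x)=\Phi(\xi\cos x+\xi'\sin x)$. This process on the circle is stationary, with covariance $\sum_j\|\Phi_j\|_2^2\cos^jx$. Expanding $\cos^jx$ shows that its Fourier coefficients satisfy

$$
\mathbb E\sum_{d\in\mathbb Z}e^{|d|}|\hat\varphi_d|^2\le2\sum_j\|\Phi_j\|_2^2\cosh^j(1)\le2A.
$$

Fix $\beta>0$. Outside an event of probability $\beta$, the sum on the left is at most $2A/\beta$.

The scalar functions satisfying this last bound are real analytic and form a compact set in the uniform norm. Hence there is $t_0=t_0(A,\beta)$ such that any of them that is bounded by $t_0$ on a fraction $\beta$ of the circle is bounded by $1/2$ everywhere. Otherwise a subsequential limit would be a nonzero analytic function vanishing on a set of positive measure. The conclusion extends to $\varphi$ by taking inner products with unit vectors.

Let $\lambda$ be the fraction of the circle on which $|\varphi|\le t_0$. By stationarity,

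$$
\mathbb P\{|\varphi(0)|\le t_0,\ \lambda<\beta\}=\mathbb E\{\lambda\,\mathbf I(\lambda<\beta)\}\le\beta.
$$

Since $\varphi(0)$ and $\varphi(\pi/2)$ are independent, it follows that

$$
\mathbb P(|\Phi|\le t_0)\,\mathbb P(|\Phi|>1/2)\le2\beta.
$$

Take $\beta=\delta\{3/(4A)\}^3/2$. ∎

### A.2. *Proof of Theorem 4*

We may assume $m<\infty$. Put

$$
G(z,z')=\int_0^1\{\ell(z,u)-1\}\{\ell(z',u)-1\}\,du.
$$

This function is bounded by $B$. Its Hermite coefficient of bidegree $(i,j)$ vanishes unless $i,j\ge k$, so Lemma A1 applies with $R=2k$. Writing $\Xi$ for the matrix with columns $\xi,\xi'$, we have

$$
F(\Xi)=\mathbb E_W\,G_{|W|^2}(\Xi^{\mathsf T}W).
$$

*Step 1: a chain of subspaces.* For a projection $\Pi$, the matrix

$$
\mathbb E\{|\Pi W|^{2k-2}(\Pi W)(\Pi W)^{\mathsf T}\}
$$

has trace $\mathbb E|\Pi W|^{2k}\le\min(1,\rho\operatorname{rank}\Pi)$. Starting from the identity, repeatedly replace $\Pi$ by the projection onto the eigenvectors of this matrix whose eigenvalues exceed $2\rho$. The rank is at most $1/(2\rho)$ after the first step, and is at least halved at each step. It therefore reaches zero after $J\le\log_2(2/\rho)$ steps. If $k=1$, the largest eigenvalue at the first step is $s_1\le\rho$, so $J=1$.

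List the projections in increasing order as $0=\Pi_0,\Pi_1,\dots,\Pi_J=I$. Put $\Gamma_l=\Pi_l-\Pi_{l-1}$ and $q_l(w)=|\Pi_lw|^2$. By construction, every matrix $\Delta$ with columns in the range of $\Gamma_l$ satisfies

$$
\mathbb E_W\{q_l^{k-1}|\Delta^{\mathsf T}W|^2\}\le2\rho|\Delta|^2. \tag{A2}
$$

*Step 2: a bound across two levels.* Let $1\le i<l$ and $1\le j\le2k-1$. Suppose that $\Delta$ has columns in the range of $\Gamma_i$, and that

$$
|f(w)|\le q_i(w)^{(2k-1-j)/2}|\Delta^{\mathsf T}w|.
$$

We claim that

$$
\big|\mathbb E_W\big[f(W)\,\Gamma_lW\otimes\{(\Pi_l-\Pi_i)W\}^{\otimes(j-1)}\big]\big|\le2\rho|\Delta|. \tag{A3}
$$

By homogeneity, take $|\Delta|=1$.

Suppose first that $j\le k$. By (A2) and duality, the map $y\mapsto\mathbb E_W\{y\,q_l^{(k-1)/2}\Gamma_lW\}$ on $L^2$ has squared norm at most $2\rho$. Apply it to each coordinate of

$$
f\,q_l^{-(k-1)/2}\{(\Pi_l-\Pi_i)W\}^{\otimes(j-1)},
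$$

taken to be zero where $q_i=0$. Since $q_l\ge q_i$ and $j\le k$, the square of the left side of (A3) is at most

$$
2\rho\,\mathbb E_W(f^2q_l^{j-k})\le2\rho\,\mathbb E_W(q_i^{k-1}|\Delta^{\mathsf T}W|^2)\le4\rho^2.
$$

Suppose next that $j>k$, and put $b=2k/(2k-j)>2$. Because $|\Delta^{\mathsf T}w|^2\le q_i(w)$, we have $|f|^b\le q_i^{k-1}|\Delta^{\mathsf T}w|^2$. By (A2) and Lemma A2, the left side of (A3) is at most $(2\rho)^{1/b}a^{j/(2k)}\le2\rho$. This proves the claim.

*Step 3: coupling one level at a time.* We use sequential coupling, as in Marton (1996). Let $\Xi\sim\nu$ and $\Xi_l=\Pi_l\Xi$. The chain rule gives $m=\sum_lm_l$, where $m_l$ is the mean divergence of the conditional law of $\Gamma_l\Xi$, given $\Xi_{l-1}$, from the standard Gaussian law.

Apply (G4) conditionally on $\Xi_{l-1}$. We obtain a matrix $\Xi_l^\circ$ such that $\Xi_l^\circ-\Xi_{l-1}$ is standard Gaussian with columns in the range of $\Gamma_l$, is independent of $\Xi_{l-1}$, and

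$$
\Delta_l=\Xi_l-\Xi_l^\circ\quad\text{satisfies}\quad\mathbb E|\Delta_l|^2\le2m_l.
$$

Each column of $\Xi_l$ and of $\Xi_l^\circ$ is standard Gaussian on the range of $\Pi_l$. This is where the marginals of $\nu$ are used.

Put $\Lambda=32\log(2/\rho)$. Call $w$ *good at level $l$* if both $|\Xi_l^{\mathsf T}w|^2$ and $|\Xi_l^{\circ\mathsf T}w|^2$ are at most $\Lambda q_l(w)$, and *bad* otherwise. A fixed $w$ is bad with probability at most $4e^{-\Lambda/4}\le\rho^8$. For good $w$, Lemma A1 gives

$$
|\nabla^jG_{q_l}|\le C(\Lambda q_l)^{(2k-j)/2}\qquad(j\le2k) \tag{A4}
$$

on the segment joining $\Xi_l^{\mathsf T}w$ and $\Xi_l^{\circ\mathsf T}w$.

Define

$$
F_l(M)=\mathbb E_WG_{q_l}(M^{\mathsf T}W),\qquad D_l(M)=\mathbb E_W\{\Gamma_lW\otimes\nabla G_{q_l}(M^{\mathsf T}W)\}.
$$

We have $F_J=F$ and $F_0(0)=0$. By (A1), $\mathbb EF_l(\Xi_l^\circ)=\mathbb EF_{l-1}(\Xi_{l-1})$. Therefore

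$$
\mathbb E_\nu F=\sum_{l=1}^J\mathbb E\{F_l(\Xi_l)-F_l(\Xi_l^\circ)\}.
$$

For each $w$, expand $G_{q_l}$ to first order about $\Xi_l^{\circ\mathsf T}w$. For good $w$, the remainder is at most $C(\Lambda q_l)^{k-1}|\Delta_l^{\mathsf T}w|^2$, and we integrate this using (A2). For bad $w$, it is at most $C(1+|\Delta_l^{\mathsf T}w|)$. Since $\mathbb E|\Delta_l^{\mathsf T}w|^2\le4$, the Cauchy–Schwarz inequality bounds the expected contribution of bad $w$ by $C\rho^4$. Thus

$$
\mathbb E_\nu F\le\sum_{l=1}^J(2m_l)^{1/2}\|D_l(\Xi_l^\circ)\|_2+C\Lambda^{k-1}\rho\,m+CJ\rho^4. \tag{A5}
$$

*Step 4: the gradient.* Fix $l$. For $0\le i<l$, let $\Theta_i$ be a fresh standard Gaussian matrix with two columns in the range of $\Pi_l-\Pi_i$, and put

$$
N_i(M)=\{\mathbb E_{\Theta_i}|D_l(M+\Theta_i)|^2\}^{1/2}.
$$

The independence in Step 3 gives

$$
\|D_l(\Xi_l^\circ)\|_2=\|N_{l-1}(\Xi_{l-1})\|_2,\qquad\|N_i(\Xi_i^\circ)\|_2=\|N_{i-1}(\Xi_{i-1})\|_2\quad(1\le i<l). \tag{A6}
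$$

To bound $N_0(0)$, apply (G1) with $R=2k-1$. The expected derivatives vanish, by (A1) and because $\nabla^jG_0(0)=0$ for $j<2k$. The last term contains $2k$ projected copies of $W$ with bounded coefficients. Lemma A2 therefore gives $N_0(0)\le Ca\le C\rho$.

For $i\ge1$, fix $\Xi_i,\Xi_i^\circ$ and put

$$
\Phi(\Theta_i)=D_l(\Xi_i+\Theta_i)-D_l(\Xi_i^\circ+\Theta_i).
$$

Then $|N_i(\Xi_i)-N_i(\Xi_i^\circ)|\le\|\Phi\|_{L^2(\Theta_i)}$, and we again use (G1) with $R=2k-1$. For $1\le j\le2k-1$, (A1) shows that, up to the order of the tensor factors,

$$
\mathbb E_{\Theta_i}\nabla^{j-1}\Phi=\mathbb E_W\big[\Gamma_lW\otimes\{(\Pi_l-\Pi_i)W\}^{\otimes(j-1)}\otimes f_j(W)\big],
$$

where

$$
f_j(w)=\nabla^jG_{q_i}(\Xi_i^{\mathsf T}w)-\nabla^jG_{q_i}(\Xi_i^{\circ\mathsf T}w).
$$

If $w$ is good at level $i$, then (A4) gives

$$
|f_j(w)|\le C\Lambda^{k-1}q_i^{(2k-1-j)/2}|\Delta_i^{\mathsf T}w|.
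$$

Applying (A3) to each of the $2^j$ coordinates of $f_j$ bounds the contribution of good $w$ by $C\Lambda^{k-1}\rho|\Delta_i|$. The contribution of bad $w$ is at most $C\,\mathbb P_W(W\text{ is bad})$, whose $L^2$ norm over the coupling is at most $C\rho^4$.

Finally, $\nabla^{2k-1}\Phi$ contains $2k$ projected copies of $W$. Its coefficients are at most $C|\Delta_i|$, because $\nabla^{2k+1}G_q$ is bounded. By Lemma A2, $|\nabla^{2k-1}\Phi|\le C\rho|\Delta_i|$. Combining these bounds,

$$
\|N_i(\Xi_i)\|_2\le\|N_i(\Xi_i^\circ)\|_2+C\Lambda^{k-1}\rho\,m_i^{1/2}+C\rho^4.
$$

Iterating with (A6), and using $J\rho\le C$, we obtain

$$
\|D_l(\Xi_l^\circ)\|_2\le C\rho+C\Lambda^{k-1}\rho\sum_{i<l}m_i^{1/2}.
$$

Substitute this in (A5) and use $\sum_lm_l^{1/2}\le(Jm)^{1/2}$. The result is

$$
\mathbb E_\nu F\le C\rho(1+J\Lambda^{k-1}m).
$$

Here $J\Lambda^{k-1}\le C\log^k(2/\rho)$, and $J\Lambda^{k-1}=1$ when $k=1$. ∎

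### A.3. *Proof of Theorem 3*

We first construct the symmetric matrix scaling of the kernel $e^{nF}$ (Sinkhorn, 1964). For bounded $\chi$, put

$$
\mathcal T\chi(\xi)=-\log\int e^{nF(\xi,\xi')+\chi(\xi')}\,d\gamma(\xi').
$$

The derivative of $\mathcal T$ at $\chi$ is minus a Markov operator. Any two rows of that operator have density ratio at least $e^{-4nB}$. Hence $\mathcal T$ is a strict contraction, in the oscillation norm, on bounded functions modulo constants. It has a fixed point modulo constants, and after adding a constant we have $\mathcal T\chi=\chi$.

With $\omega=e^\chi$, the measure

$$
d\nu=\omega(\xi)\omega(\xi')e^{nF(\xi,\xi')}\,d\gamma(\xi)\,d\gamma(\xi')
$$

has both marginals equal to $\gamma$. Its divergence is $m=2\mathbb E_\gamma\chi+n\mathbb E_\nu F$. If $c$ is small enough, Theorem 4 gives $n\mathbb E_\nu F\le\beta+m$, where $\beta=Cn\rho$. Therefore $\mathbb E_\gamma\chi\ge-\beta/2$.

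Let $L_\xi^{(n)}$ be the likelihood ratio of the whole sample given $\xi$, and put

$$
L=\int L_\xi^{(n)}\,d\gamma=\frac{d\mathbb P_1}{d\mathbb P_0},\qquad \tilde L=\int\omega(\xi)L_\xi^{(n)}\,d\gamma.
$$

Since $0\le1+F\le e^F$,

$$
\mathbb E_0\tilde L^2=\iint\omega(\xi)\omega(\xi')(1+F)^n\,d\gamma\,d\gamma\le1.
$$

Together with Jensen's inequality, this gives $e^{-\beta/2}\le\mathbb E_\gamma\omega=\mathbb E_0\tilde L\le1$. It follows that $\mathbb E_0(\tilde L-1)^2\le\beta$. Similarly,

$$
\mathbb E_\gamma(\omega^{1/2}-1)^2\le2-2e^{-\beta/4}\le\beta/2.
$$

The Cauchy–Schwarz inequality now gives $\mathbb E_0|L-\tilde L|\le\mathbb E_\gamma|\omega-1|\le(2\beta)^{1/2}$. Hence $\mathbb E_0|L-1|\le3\beta^{1/2}$. ∎

### A.4. *Proof of Theorem 2*

Let $\mathcal C$ be the identity in Setting A, and the centring map $f\mapsto f-\mathbb E_Wf$ in Setting B. In both settings,

$$
\mathbb E(R_i\,\partial_if\mid\xi)=\mathbb E_W(h_\xi\,\mathcal Cf),\qquad\mathbb E|\partial_if|^2\le\mathbb E_W|f|^2.
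$$

Mehler's formula gives

$$
\mathbb E_\xi\{h_\xi(w)h_\xi(w')\}=\sum_{j\ge k}\frac{c_j^2}{j!}\langle w,w'\rangle^j,\qquad\sum_j\frac{c_j^2}{j!}\le1, \tag{A7}
$$

where the $j$th term comes from the Hermite component of degree $j$ in $\xi$.

*Part (i).* Put $\Phi(\xi)=\mathbb E(R_1T_1\mid\xi)$, and let

$$
\bar K=\langle\mathcal CW^{\otimes k},\mathcal CW'^{\otimes k}\rangle,\qquad\bar a^2=\mathbb E\bar K^2=\mathbb E(K^k\bar K)\le a^2.
$$

In Setting A, $\bar a=a$. In Setting B, write the positive operator with kernel $K^k$ in block form relative to the constant functions. Its diagonal blocks have Hilbert–Schmidt norms $\mathbb EK^k$ and $\bar a$. By positivity, each off-diagonal block has squared norm at most $\bar a\,\mathbb EK^k$. Thus $a\le\mathbb EK^k+\bar a$, and (5) gives $\bar a\ge\eta a$.

By (A7) and $|K|\le1/2$,

$$
\|\Phi_j\|_2^2=\frac{c_j^2}{j!}\mathbb E(K^j\bar K)\le\frac{c_j^2}{j!}2^{k-j}a^2,\qquad\|\Phi_k\|_2^2=\frac{c_k^2}{k!}\bar a^2.
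$$

Lemma A3 therefore shows that $|\Phi(\xi)|^2\ge c'a^2$ with probability at least $1-\delta/3$, for a constant $c'>0$.

Given $\xi$, the statistic $\Psi_{\rm sum}$ has mean $n'(n'-1)|\Phi|^2$. Since $\mathbb E\langle T_1,T_2\rangle^2\le a^2$, the conditional second moment operator of $R_1T_1$ has Hilbert–Schmidt norm at most $a$. Hoeffding's decomposition gives

$$
\operatorname{var}(\Psi_{\rm sum}\mid\xi)\le4n'^3a|\Phi|^2+2n'^2a^2.
$$

If $n'a$ is large enough and $|\Phi|^2\ge c'a^2$, Chebyshev's inequality gives $\Psi_{\rm sum}\ge c'n'^2a^2/4$ with conditional probability at least $1-\delta/3$. By Markov's inequality, the critical value is at most $\{6/(\alpha\delta)\}^{1/2}n'a$ with probability at least $1-\delta/3$. Part (i) follows.

*Part (ii).* In view of (i), we may assume that $a\le\epsilon_0s$, for a small constant $\epsilon_0$ chosen below. Put $d=\operatorname{rank}\Pi$, $q(w)=|\Pi w|^2$ and $M=\mathbb Eq^k=sd$. Then $a\le\epsilon_0M$.

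On the range of $\Pi$, let $\pi_\xi$ be the Gaussian law with mean $\Pi\xi/2$ and covariance $3\Pi/4$. Its average over $\xi$ is standard Gaussian, and its mean divergence from that law is $(d/2)\log(4/3)\le d$. By (A1),

$$
f(w):=\int h_v(\Pi w)\,d\pi_\xi(v)=h_\xi(\Pi w/2).
$$

Jensen's inequality, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, give

$$
\log\Psi_{\rm scan}\ge t\sum_iR_i\,\partial_if-t^2\sum_i\int\{\partial_ih_v(\Pi\,\cdot)\}^2\,d\pi_\xi(v)-\mathrm{KL}\{\pi_\xi\,\|\,\mathcal N(0,\Pi)\}. \tag{A8}
$$

By (A7), the second sum has mean at most $n'M$. Given $\xi$, the first sum has mean $n'A$, where $A=\mathbb E_W(h_\xi\,\mathcal Cf)$. Its conditional variance has mean at most $n'M$.

It remains to show that $A$ is of order $M$ with high probability. Put $A_0=\mathbb E_W(h_\xi f)$. By (A7),

$$
\mathbb EA_0\ge c_*M,\qquad c_*=c_k^2/(2^kk!).
$$

Also $0\le\mathbb E\langle\Pi W,\Pi W'\rangle^j\le\mathbb EK^j\le a$ for $j\ge k$. Hence both $\mathbb E_Wh_\xi$ and $\mathbb E_Wf$ have second moment at most $a$, and $\mathbb E|A-A_0|\le a$.

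To bound the variance of $A_0$, split it as the sum of

$$
A_1=\mathbb E(A_0\mid\Pi\xi)=\mathbb E_W\{h_\xi(\Pi W)f(W)\}
$$

and $A_0-A_1$. Apply (G1) with $R=1$ to $A_1-\mathbb EA_1$. Apply it with $R=k$ to $A_0-A_1$, as a function of $(I-\Pi)\xi$ given $\Pi\xi$. Each nonzero term has the form

$$
\mathbb E_\xi\big|\mathbb E_W\{y(W,\xi)(\Gamma W)^{\otimes j}\}\big|^2,
$$

where $1\le j\le k$ and $\Gamma$ is $\Pi$ or $I-\Pi$. With $x=\langle\xi,\Pi w\rangle$, the coefficient $y$ is one of

$$
\{\phi_q(x)\phi_{q/4}(x/2)\}'\ \ (j=1),\qquad f(w)\phi_q^{(j)}(x)\ \ (j<k),\qquad f(w)\phi_{|w|^2}^{(k)}(\langle\xi,w\rangle)\ \ (j=k).
$$

In each case Lemma A1 gives $\|y(w,\cdot)\|_{L^2(\gamma)}\le Cq(w)^{k-j/2}$. By the first inequality of Lemma A2, followed by the Cauchy–Schwarz and Hölder inequalities, the term is at most

$$
C\,\mathbb E\big[\{q(W)q(W')\}^{k-j/2}|K|^j\big]\le CM^{2-j/k}a^{j/k}\le C\epsilon_0^{1/k}M^2.
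$$

Put $\beta=\delta/4$, and choose $\epsilon_0$ so small that $A\ge c_*M/2$ with probability at least $1-\beta$. If $n's$ is large enough, then with probability at least $1-\delta$ the following hold together in (A8): the first sum is at least $c_*n'M/4$, the second is at most $n'M/\beta$, and the divergence is at most $d/\beta$. Taking $t=c_*\beta/8$ gives

$$
\log\Psi_{\rm scan}\ge d\,(tc_*n's/8-1/\beta).
$$

This exceeds $\log(1/\alpha)$ when $n's$ is large enough. ∎

### A.5. *Proofs of Theorem 1 and the Propositions*

*Proof of Theorem 1.* The bounds follow from Theorems 2 and 3. Since $|\mathbb EW^{\otimes2k}|=a$,

$$
\mathbb E|\Pi W|^{2k}=\langle\mathbb EW^{\otimes2k},\Pi^{\otimes k}\rangle\le a(\operatorname{rank}\Pi)^{k/2}.
$$

Hence $s\le a$ when $k\le2$. ∎

*Proof of Proposition 1.* The Hoeffding component of $d\mathbb P_1/d\mathbb P_0$ indexed by a set of $d$ subjects has squared norm $\mathbb E_{\gamma\otimes\gamma}F^d$. By the Cauchy–Schwarz inequality,

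$$
|\mathbb E_1\Psi-\mathbb E_0\Psi|^2\le\operatorname{var}_0(\Psi)\sum_{d=1}^D\binom nd\mathbb EF^d.
$$

Under $\gamma\otimes\gamma$, Lemma A1 and (A1) give $\mathbb E\nabla^jF=0$ for $j<2k$. Lemma A2 gives $|\nabla^{2k}F|\le Ca$. Applying (G2) $2k$ times, as in Adamczak & Wolff (2015), yields $\|F\|_d\le Cd^ka$ for $d\ge2$. Since $\mathbb EF=0$ and $\binom nd\le(en/d)^d$, the sum is at most $\sum_{d\ge2}(CD^{k-1}na)^d$. This proves the claim for small enough $c$. ∎

*Proof of Proposition 2.* For any matrix $M$, the inequalities of Jensen and Minkowski give

$$
(\mathbb E|MW|^2)^k\le\mathbb E|MW|^{2k}\le\kappa(\mathbb E|MW|^2)^k.
$$

Taking $M=\Pi$ and maximizing over projections of each rank gives the formula for $s_k$. With $\Sigma=\mathbb E(WW^{\mathsf T})$, conditioning on $W'$ gives

$$
(\operatorname{tr}\Sigma^2)^k\le\mathbb EK^{2k}\le\kappa\,\mathbb E|\Sigma^{1/2}W'|^{2k}\le\kappa^2(\operatorname{tr}\Sigma^2)^k,
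$$

which is the formula for $a_k$. ∎

## References

Adamczak, R. & Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields* **162**, 531–586.

Addario-Berry, L., Broutin, N., Devroye, L. & Lugosi, G. (2010). On combinatorial testing problems. *The Annals of Statistics* **38**, 3063–3092.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* **116**, 5451–5460.

Braun, G., Quang, M. H. & Imaizumi, M. (2025). Learning a single index model from anisotropic data with vanilla stochastic gradient descent. In *International Conference on Artificial Intelligence and Statistics*.

Candès, E., Fan, Y., Janson, L. & Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B* **80**, 551–577.

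Chen, S. X. & Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics* **38**, 808–835.

Damian, A., Pillaud-Vivien, L., Lee, J. D. & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. In *Conference on Learning Theory*.

Evans, S. N. & Matsen, F. A. (2012). The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *Journal of the Royal Statistical Society, Series B* **74**, 569–592.

Felsenstein, J. (1985). Phylogenies and the comparative method. *The American Naturalist* **125**, 1–15.

Goeman, J. J., van de Geer, S. A. & van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *Journal of the Royal Statistical Society, Series B* **68**, 477–493.

Gretton, A., Bousquet, O., Smola, A. & Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *International Conference on Algorithmic Learning Theory*.

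Ingster, Y. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Joshi, N., Koubbi, H., Misiakiewicz, T. & Srebro, N. (2025). Learning single-index models via harmonic decomposition. *arXiv:2506.09887*.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity* **20**, 389–412.

Kunisky, D., Wein, A. S. & Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. *arXiv:1907.11636*.

Liu, J. (2023). From soft-minoration to information-constrained optimal transport and spiked tensor models. *arXiv:2305.08063*.

Maillard, A., Loureiro, B., Krzakala, F. & Zdeborová, L. (2020). Phase retrieval in high dimensions: statistical and computational phase transitions. In *Advances in Neural Information Processing Systems*.

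Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *The Annals of Probability* **24**, 857–866.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* **12**, 211–227.

Perry, A., Wein, A. S. & Bandeira, A. S. (2020). Statistical limits of spiked tensor models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **56**, 230–264.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Shaer, S., Maman, G. & Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. In *International Conference on Artificial Intelligence and Statistics*.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *The Annals of Mathematical Statistics* **35**, 876–879.

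Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**, 587–600.

Tang, Y., Ma, L. & Nicolae, D. L. (2018). A phylogenetic scan test on a Dirichlet-tree multinomial model for microbiome data. *The Annals of Applied Statistics* **12**, 1–26.

Wang, S., Yuan, B., Cai, T. T. & Li, H. (2024). Phylogenetic association analysis with conditional rank correlation. *Biometrika* **111**, 881–902.

Zhao, N. et al. (2015). Testing in microbiome-profiling studies with MiRKAT, the microbiome regression-based kernel association test. *The American Journal of Human Genetics* **96**, 797–807.

Zhu, C., Zhang, X., Yao, S. & Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *The Annals of Statistics* **48**, 3366–3394.
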